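\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Exact Cluster Extraction without a Spectral Gap:\\ Least Squares, Optimal Seed Sets, and a Threshold at One Third}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The number of labeled vertices needed to extract a cluster exactly is determined, up to constant factors, when the only assumption is that each vertex has at most a fraction $\epsilon$ of its neighbors across the boundary of the cluster. For graphs with $n$ vertices and minimum degree $d$, the smallest seed set that works for all such clusters has worst case size $\Theta(n/d)$ for every $\epsilon<1/3$, and $\Theta(\min\{n,(n/d)^2\})$ for every $1/3\le\epsilon<1/2$. For $\epsilon<1/4$, both the selection of $O(n/d)$ seeds and the extraction take deterministic polynomial time. For $\epsilon\le 1/100$, the extraction consists of $O(\log n)$ least squares problems for a weighted graph Laplacian with the seed columns deleted, each with condition number at most $16$.
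\end{abstract}

\section{Introduction}
A cluster in a graph is, roughly, a group of vertices whose edges mostly stay inside the group. A graph may have a great many such groups, and in semi-supervised cluster extraction one uses a few labeled vertices, called seeds, to say which of them is wanted. Recovery guarantees usually also assume that the cluster is well connected internally, so that a label can spread through it. Without such an assumption the seeds have to do more of the work, and it is natural to ask how many are needed.

This question is suggested by the compressed sensing approach to clustering. Lai and Mckenzie \cite{LM} find a cluster from a sparse solution of a linear system in the graph Laplacian, under an eigenvalue condition. Lai and Shen \cite{LS} take a superset $\Omega$ of the cluster, delete some columns of the Laplacian, and solve a least squares problem. They drop the eigenvalue condition and express their error in terms of $\epsilon_{\max}$, the largest fraction of the degree of a vertex that goes to other clusters. However, their bound on the condition number is argued for randomly placed edges inside the clusters, and it deletes at least three quarters of the columns of the target cluster. The later analyses \cite{SLL} and \cite{SK} assume a restricted isometry property of the Laplacian. These works use very few seeds and give approximate recovery. They leave open what a bound on $\epsilon_{\max}$ can give by itself.

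The choice of seeds in an arbitrary graph has been studied in two other settings. Gao, Zhao and Swami \cite{GZS} consider sets of vertices that determine every labeling obeying the local majority rule, which is the case $\epsilon=1/2$ of our problem. They prove that finding a smallest such set is NP-hard and solve the problem on forests. Guillory and Bilmes \cite{GB} bound the number of errors by a multiple of the cut size divided by an expansion parameter $\Psi(\Gamma)$ of the seed set $\Gamma$; see \cite{JMP} for a recent algorithm that approximately maximizes $\Psi$. In a $d$-regular graph $\Psi(\Gamma)\le d|\Gamma|/(n-|\Gamma|)$, while our cuts may have size of order $\epsilon dn$. For such cuts that bound is informative only when the number of seeds is at least of order $\epsilon n$. There is also a familiar sampling argument, see for example \cite{BDLS} and \cite{BCMT}, by which a majority vote among $O((n/d)\log n)$ random seeds recovers one cluster fixed in advance. It gives no guarantee for all clusters at once, and uniform sampling loses a logarithmic factor even on a union of cliques.

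Our main result is the order of the worst case number $N_\epsilon(n,d)$ of seeds that determine all clusters with $\epsilon_{\max}\le\epsilon$, over graphs with $n$ vertices and minimum degree at least $d$:
\begin{equation}\label{main}
N_\epsilon(n,d)=\begin{cases}\Theta(n/d), & 0\le\epsilon<1/3,\\ \Theta\big(\min\{n,(n/d)^2\}\big), & 1/3\le\epsilon<1/2.\end{cases}
\end{equation}
The constants depend only on $\epsilon$. For example, when $d=\sqrt n$, the order jumps from $\sqrt n$ to $n$ at $\epsilon=1/3$. We also attain the order $n/d$ with efficient algorithms. A weighted and iterated form of the least squares method of \cite{LS} recovers every cluster exactly when $\epsilon\le1/100$, and a semidefinite program does so when $\epsilon<1/4$. If a superset $\Omega$ of the cluster is known, then $n$ can be replaced by $|\Omega|$ in all upper bounds. In contrast to \cite{LS}, our seeds are selected by the algorithm and may lie on either side of the cluster.

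Section \ref{secprelim} fixes the notation and the model. Section \ref{secalg} presents the algorithms and proves that they are correct, and Section \ref{seccomp} bounds their running times. Section \ref{secseeds} proves \eqref{main}.

\section{Preliminaries and Models}\label{secprelim}
\subsection{Notations and Definitions}
Let $G=(V,E)$ be an undirected graph on $n$ vertices with non-negative weights, no loops and no isolated vertices. Its adjacency matrix is $A$, and $D$ is the diagonal matrix of the degrees $d_v$.

\begin{definition}
A set $C\subset V$ is an \emph{$\epsilon$-cluster} if, at every vertex $v\in V$, the edges between $C$ and $V\setminus C$ have total weight at most $\epsilon d_v$. Equivalently, $\|(I-D^{-1}A)\one_C\|_\infty\le\epsilon$.
\end{definition}

We fix a set $\Omega\subset V$ of size $m$ that contains the target cluster. The choice $\Omega=V$ is always allowed. We write $\mathcal C_\epsilon$ for the family of $\epsilon$-clusters contained in $\Omega$. It includes the empty set.

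\begin{definition}
A set $\Gamma\subset\Omega$ \emph{determines} $\mathcal C_\epsilon$ if $C\cap\Gamma\ne C'\cap\Gamma$ for all distinct $C,C'\in\mathcal C_\epsilon$. For integers $1\le d<n$, let $N_\epsilon(n,d)$ be the least $N$ such that, in every unweighted simple graph with $n$ vertices and minimum degree at least $d$, some set of at most $N$ vertices determines $\mathcal C_\epsilon$ with $\Omega=V$.
\end{definition}

Vectors are indexed by $\Omega$ unless stated otherwise, and inequalities between vectors are entrywise. Table \ref{notation} lists the remaining notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{notation}
\begin{tabular}{ll}
\hline
$P$ & Submatrix of $D^{-1}A$ with rows and columns in $\Omega$\\
$L$ & The matrix $I-P$\\
$p_v$, $e_v$ & Row $v$ of $P$ and of $I$, as column vectors\\
$|x|$, $x^+$ & Entrywise absolute value and positive part\\
$\|x\|$ & Euclidean norm\\
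$\|x\|_a^2$ & $\sum_v a_vx_v^2$, for a weight vector $a\ge0$\\
$\mathcal K_\epsilon$ & The polytope $\{f\in[0,1]^\Omega:\|Lf\|_\infty\le\epsilon\}$\\
\hline
\end{tabular}
\end{table}

Note that $\one_C\in\mathcal K_\epsilon$ for every $C\in\mathcal C_\epsilon$. The next lemma describes the difference of two clusters. Its two bounds meet at $\epsilon=1/3$.

\begin{lemma}\label{diff}
Let $f,g\in\mathcal K_\epsilon$ and $x=(f-g)^+$.
\begin{itemize}
\item[(i)] If $x_v=1$, then $(Px)_v\ge1-2\epsilon$.
\item[(ii)] If $f_v=0$ or $g_v=1$, then $(Px)_v\le\epsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
In (i) we have $f_v=1$ and $g_v=0$, so $(Px)_v\ge(Pf)_v-(Pg)_v\ge1-2\epsilon$. If $f_v=0$, then $x\le f$ gives $(Px)_v\le(Pf)_v\le\epsilon$. If $g_v=1$, then $x\le\one-g$ and $P\one\le\one$ give $(Px)_v\le1-(Pg)_v\le\epsilon$.
\end{proof}

\subsection{Graph Model Assumptions}
\begin{assumption}\label{ass}
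The target cluster belongs to $\mathcal C_\epsilon$. The number $d$, with $1\le d\le m$, satisfies $A_{vu}\le d_v/d$ for all $u,v\in V$.
\end{assumption}
In an unweighted graph the second condition says that the minimum degree is at least $d$. In general it gives
\begin{equation}\label{Pfacts}
0\le P_{vu}\le 1/d,\qquad P\one\le\one,\qquad\|p_v\|^2\le1/d.
\end{equation}
Nothing is assumed about eigenvalues, regularity of the degrees, or the number and sizes of the clusters. The set $\Gamma$ is chosen before any label is seen, and the extraction step then receives $C\cap\Gamma$.

\section{Main Algorithms}\label{secalg}
Suppose that a vector $x$ vanishes on the seeds and that $Lx$ is small. Then $Px$ is close to $x$, so $Px$ is small on the seeds. If the rows of $P$ at the seeds control the whole of $Px$, it follows that $x$ is small. Since $\sum_v\|p_v\|^2\le m/d$, about $m/d$ weighted rows should be enough for this.

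For exact recovery we need a second property: no vertex should receive too much weight from the seeds adjacent to it. We arrange this by increasing the weight of the vertices that receive it. The added weight calls for more seeds, which add more weight, and so on. The total number of seeds stays $O(m/d)$ because these amounts decrease geometrically.

\subsection{Seed Selection}
One round of selection is given by the following lemma. Its proof is the lower barrier argument of Batson, Spielman and Srivastava \cite{BSS}. Closely related statements in terms of the stable rank appear in \cite{CNW} and \cite{FY}.

\begin{lemma}\label{sparse}
Given a vector $b\ge0$, a number $\delta\in(0,1]$ and an integer $k\ge1$, one can compute $w\ge0$ with at most $k$ nonzero entries such that $\|w\|_1=(1+\delta)\|b\|_1$ and
\[\|Px\|_b^2\le\|Px\|_w^2+\frac{2\|b\|_1}{\delta dk}\|x\|^2\qquad\text{for all }x.\]
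\end{lemma}
\begin{proof}
We may assume that $\|b\|_1=1$ and that $M=\sum_vb_vp_vp_v^\top$ is nonzero. Put $s=1/(1+\delta)$ and $\Phi(B)=\tr(MB^{-1})$. Suppose that $B\succ0$ and $\varphi:=\Phi(B)\le\delta$. We claim that $B'=B-sM\succ0$ and that $\Phi(B'+p_vp_v^\top)\le\varphi$ for some $v$.

The eigenvalues $\xi_i\ge0$ of $B^{-1/2}MB^{-1/2}$ sum to $\varphi$. Hence $s\xi_i<1$ and $B'\succ0$. The eigenvalues of $MB'^{-1}$ are $\eta_i=\xi_i/(1-s\xi_i)$, and they satisfy $\eta_i=\xi_i+s\xi_i\eta_i$. With $S=\sum_i\xi_i\eta_i$ we get $\Phi(B')=\varphi+sS$. By the Cauchy--Schwarz inequality,
\[\sum_i\eta_i^2=S+s\sum_i\xi_i\eta_i^2\ge S+\frac{sS^2}{\varphi}\ge sS\,(1+\varphi+sS),\]
where the last step uses $s(1+\varphi)\le1$ and $1/\varphi\ge s$. By the Sherman--Morrison formula, adding $p_vp_v^\top$ to $B'$ lowers $\Phi$ by
\[\frac{p_v^\top B'^{-1}MB'^{-1}p_v}{1+p_v^\top B'^{-1}p_v}.\]
Averaged over $v$ with weights $b_v$, the numerator is $\sum_i\eta_i^2$ and the denominator is $1+\varphi+sS$. So the quotient is at least $sS$ for some $v$, which proves the claim.

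Start from $B=I/(\delta d)$, for which $\Phi(B)\le\delta$ by \eqref{Pfacts}, and apply the claim $k$ times. This gives $v_1,\dots,v_k$ with $ksM\preceq I/(\delta d)+\sum_ip_{v_i}p_{v_i}^\top$. Take $w=(ks)^{-1}\sum_ie_{v_i}$.
\end{proof}

\begin{algorithm}[ht]
\caption{\textbf{Seed Selection}}\label{algseed}
\textbf{Require:} The matrix $P$, the number $d$, and parameters $\delta\in(0,1]$, $\rho\in\{0,1\}$.
\begin{enumerate}
\item Set $\kappa=1+\rho+2\delta$, $q=1-\delta/\kappa$ and $a^{(0)}=\one$. Let $J\ge0$ be the least integer with $q^Jm\le d$.
\item For $j=0,\dots,J$, obtain $w^{(j)}$ from Lemma \ref{sparse} with $b=a^{(j)}$ and $k=k_j:=\lceil16\delta^{-3}q^{j/2}m/d\rceil$, and set
\[a^{(j+1)}=\kappa^{-1}P^\top\big(w^{(j)}+\rho a^{(j)}\big).\]
\end{enumerate}
\textbf{Ensure:} $a=\sum_{j=0}^Ja^{(j)}$, $w=\sum_{j=0}^Jw^{(j)}$ and $\Gamma=\{v:w_v>0\}$.
\end{algorithm}

\begin{theorem}\label{seeds}
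The output of Algorithm \ref{algseed} satisfies $|\Gamma|\le144\,\delta^{-4}m/d$, $a\ge\one$, $\|a\|_1\le4m/\delta$, and
\begin{align}
\|Px\|_a^2&\le\|Px\|_w^2+\delta\|x\|_a^2\qquad\text{for all }x,\label{S1}\\
P^\top(w+\rho a)&\le(1+\rho+2\delta)\,a.\label{S2}
\end{align}
\end{theorem}
\begin{proof}
We have $1/2\le q\le1-\delta/4$, so $\sum_{j\ge0}q^j\le4/\delta$ and $\sum_{j\ge0}q^{j/2}\le8/\delta$. Also
\[\|w^{(j)}+\rho a^{(j)}\|_1=(1+\delta+\rho)\|a^{(j)}\|_1=\kappa q\|a^{(j)}\|_1.\]
Since $P\one\le\one$, it follows that $\|a^{(j)}\|_1\le q^jm$, which bounds $\|a\|_1$. For $j\le J$ we have $q^jm\ge d/2$, so the number inside the ceiling in $k_j$ is at least $8$. Therefore
\[|\Gamma|\le\sum_{j=0}^Jk_j\le18\,\delta^{-3}\frac md\sum_{j\ge0}q^{j/2}\le144\,\delta^{-4}\frac md.\]
The error term of Lemma \ref{sparse} in round $j$ is at most $\delta^2q^{j/2}\|x\|^2/8$. Summing over $j$ and using $a\ge a^{(0)}=\one$ gives \eqref{S1}. Finally, $P^\top(w+\rho a)=\kappa(a-\one+a^{(J+1)})$. The entries of $P$ are at most $1/d$, so those of $a^{(J+1)}$ are at most $q^{J+1}m/d\le1$. This gives \eqref{S2}.
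\end{proof}

\subsection{Weighted Least Squares Cluster Pursuit}
In this subsection we run Algorithm \ref{algseed} with $\rho=1$ and $\delta=1/10$, and put $h=a+w$. If $C^\#$ is the current estimate of $C$, the error $x=\one_{C^\#}-\one_C$ satisfies $L\one_{C^\#}=Lx+L\one_C$. As in \cite{LS}, we estimate $x$ from $L\one_{C^\#}$ by least squares after deleting some columns. The noise $L\one_C$ does not shrink as the estimate improves, so we first apply the soft threshold
\[\mathcal S(y)_v=\operatorname{sign}(y_v)\max\{|y_v|-1/100,\,0\}.\]
This removes the noise wherever $Lx$ vanishes.

\begin{algorithm}[ht]
\caption{\textbf{Weighted Least Squares Cluster Pursuit}}\label{algls}
\textbf{Require:} The matrix $L$, the output $\Gamma,a,w$ of Algorithm \ref{algseed}, and $C\cap\Gamma$.
\begin{enumerate}
\item Set $C^\#=\Omega\setminus(\Gamma\setminus C)$ and repeat steps 2--4 for $\lceil5\ln(40m)\rceil$ rounds.
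\item Compute $y=\mathcal S(L\one_{C^\#})$.
\item Let $z^*$ minimize $\|Lz-y\|_h$ among the vectors that vanish on $\Gamma$. Compute such a vector $z^\#$ with $\|z^\#-z^*\|_a\le\|z^*\|_a/28$.
\item Replace $C^\#$ by $\{v:(\one_{C^\#}-z^\#)_v>1/2\}$.
\end{enumerate}
\textbf{Ensure:} $C^\#$.
\end{algorithm}

\begin{remark}
Giving extra weight to the equations at labeled vertices is an idea from the weighted nonlocal Laplacian \cite{SOZ}. With the weights of Theorem \ref{seeds}, it makes the problem well conditioned on every graph.
\end{remark}

\begin{lemma}\label{cond}
If $z$ vanishes on $\Gamma$, then
\[\tfrac25\|z\|_a^2\le\|Lz\|_h^2\le\tfrac{32}5\|z\|_a^2\qquad\text{and}\qquad\langle h,|Lz|\rangle\le\tfrac{16}5\langle a,|z|\rangle.\]
In particular, in the variables $\sqrt{a_v}\,z_v$, the normal equations of step 3 have condition number at most $16$.
\end{lemma}
\begin{proof}
On $\Gamma$ we have $Pz=-Lz$. Since $z=Lz+Pz$, inequality \eqref{S1} gives
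\[\|z\|_a^2\le2\|Lz\|_a^2+2\|Pz\|_a^2\le2\|Lz\|_h^2+\tfrac15\|z\|_a^2,\]
which is the lower bound. By \eqref{S2} we have $P^\top h\le\frac{11}5a$. Hence $\langle h,|Pz|\rangle\le\frac{11}5\langle a,|z|\rangle$, and $(Pz)_v^2\le\sum_uP_{vu}z_u^2$ gives $\|Pz\|_h^2\le\frac{11}5\|z\|_a^2$. Both upper bounds follow, because $h=a$ on the support of $z$.
\end{proof}

\begin{theorem}\label{ls}
For every $C\in\mathcal C_{1/100}$, Algorithm \ref{algls} returns $C^\#=C$.
\end{theorem}
\begin{proof}
Consider one round, and let $x=\one_{C^\#}-\one_C$ at its start. This vector has entries in $\{0,\pm1\}$. It vanishes on $\Gamma$, since step 4 never changes a seed. Because $\|L\one_C\|_\infty\le1/100$, each $y_v$ lies between $0$ and $(Lx)_v$, and within $1/50$ of $(Lx)_v$. By Lemma \ref{cond},
\[\|y-Lx\|_h^2\le\tfrac1{50}\langle h,|Lx|\rangle\le\tfrac8{125}\|x\|_a^2.\]
The vector $L(z^*-x)$ is an orthogonal projection of $y-Lx$ in the inner product with weights $h$. So
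\[\|z^*-x\|_a^2\le\tfrac52\|L(z^*-x)\|_h^2\le\tfrac52\|y-Lx\|_h^2\le0.16\,\|x\|_a^2.\]
Thus $\|z^*\|_a\le1.4\|x\|_a$ and $\|z^\#-x\|_a\le0.45\|x\|_a$.

Since $\one_{C^\#}-z^\#=\one_C+(x-z^\#)$, a vertex can be misclassified in step 4 only if $|x_v-z_v^\#|\ge1/2$. The new error $x'$ therefore satisfies
\[\|x'\|_a^2\le4\|z^\#-x\|_a^2\le0.81\,\|x\|_a^2.\]
Initially $\|x\|_a^2\le\|a\|_1\le40m$, and $0.81<e^{-1/5}$. After the last round $\|x\|_a^2<1$, which forces $x=0$ because $a\ge\one$.
\end{proof}

\subsection{Semidefinite Cluster Extraction}
Now let $\epsilon<1/4$, and run Algorithm \ref{algseed} with $\rho=0$ and $\delta=1/4-\epsilon$. The labels define the polytope
\[\mathcal K=\{f\in\mathcal K_\epsilon:f=\one_C\text{ on }\Gamma\},\]
whose defining inequalities we write as $Qf\le c$. We apply one round of the lifting of Lov\'asz and Schrijver \cite{LovS} to it. That is, we look for a symmetric matrix $Y$, with diagonal $u$, such that
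\begin{equation}\label{sdp}
Y\succeq uu^\top,\qquad QYe_v\le u_vc,\qquad Q(u-Ye_v)\le(1-u_v)c\qquad(v\in\Omega).
\end{equation}
The first condition is a linear matrix inequality by the Schur complement, and it implies $0\le u\le\one$.

\begin{theorem}\label{sdpthm}
For every $C\in\mathcal C_\epsilon$, the only solution of \eqref{sdp} is $Y=\one_C\one_C^\top$.
\end{theorem}
\begin{proof}
This matrix is a solution because $\one_C\in\mathcal K$. Let $Y$ be any solution and put $\beta=1-2\epsilon$. We will construct two matrices $Z\succeq0$, each of which satisfies, with $z$ its diagonal,
\begin{equation}\label{cone}
(PZ)_{vv}\ge\beta z_v,\qquad(PZ)_{tv}\le\epsilon z_v\qquad(v\in\Omega,\ t\in\Gamma).
\end{equation}
If $z_v=0$, then column $v$ of $Z$ is zero, so only the case $z_v>0$ needs checking.

The first matrix is $Y$ with the rows and columns in $C$ set to zero. If $z_v>0$, then $v\notin C$, and $f=Ye_v/u_v$ lies in $\mathcal K$ and has $f_v=1$. Moreover $Ze_v=z_v(f-\one_C)^+$.

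The second matrix is $(\one-u)(\one-u)^\top+Y-uu^\top$ with the rows and columns outside $C$ set to zero. If $z_v>0$, then $v\in C$ and $z_v=1-u_v$, and $g=(u-Ye_v)/(1-u_v)$ lies in $\mathcal K$ and has $g_v=0$. Moreover $Ze_v=z_v(\one_C-g)^+$. Since $f$ and $g$ agree with $\one_C$ on $\Gamma$, Lemma \ref{diff} gives \eqref{cone} in both cases.

We now show that \eqref{cone} forces $Z=0$. From $(p_v-\beta e_v)^\top Z(p_v-\beta e_v)\ge0$ we get
\[p_v^\top Zp_v\ge2\beta(PZ)_{vv}-\beta^2z_v\ge\beta^2z_v.\]
For $t\in\Gamma$ we have $p_t^\top Zp_t=\sum_v(PZ)_{tv}P_{tv}\le\epsilon(Pz)_t$. Write $Z$ as a sum of matrices $xx^\top$, apply \eqref{S1} to each of them, and then use \eqref{S2}. This yields
\[\beta^2\langle a,z\rangle\le\sum_va_v\,p_v^\top Zp_v\le\epsilon\langle P^\top w,z\rangle+\delta\langle a,z\rangle\le\big(\epsilon+\tfrac32\delta\big)\langle a,z\rangle.\]
But $\beta^2-\epsilon=(1-\epsilon)(1-4\epsilon)\ge3\delta$, so $z=0$. The two choices of $Z$ give $u=0$ outside $C$ and $u=1$ on $C$. Then $Y-uu^\top$ is positive semidefinite with zero diagonal, so it is zero.
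\end{proof}

\begin{remark}
If $V=C_1\cup\dots\cup C_k$ is a partition with $\epsilon_{\max}\le\epsilon$ in the sense of \cite{LS}, then each $C_i$ is an $\epsilon$-cluster. In their respective ranges of $\epsilon$, Theorems \ref{ls} and \ref{sdpthm} therefore recover the whole partition from the class labels of $O(n/d)$ vertices, with a constant that does not depend on $k$.
\end{remark}

\section{Computational Complexity}\label{seccomp}
Let $d_{\max}$ be the largest number of neighbors of a vertex of $\Omega$.

\begin{theorem}
Algorithm \ref{algseed} takes $O(\delta^{-4}m^4/d)$ arithmetic operations, and Algorithm \ref{algls} takes $O(md_{\max}\log m)$. For fixed $\epsilon<1/4$ and rational data, the cluster in Theorem \ref{sdpthm} can be computed in polynomial time.
\end{theorem}
\begin{proof}
Algorithm \ref{algseed} makes $O(\delta^{-4}m/d)$ barrier steps, and each needs a bounded number of inversions and products of $m\times m$ matrices.

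By Lemma \ref{cond}, $i$ steps of the conjugate gradient method on the scaled normal equations, started at zero, give $\|z^\#-z^*\|_a\le8(3/5)^i\|z^*\|_a$. So $11$ steps suffice in each round of Algorithm \ref{algls}, and each step costs $O(md_{\max})$.

For the last claim, relax each scalar inequality of \eqref{sdp} by $\zeta\in(0,1)$, and relax the matrix inequality to $Y+\zeta I\succeq uu^\top$. The new feasible set is convex, has entries bounded by a constant, and contains a ball of radius $\zeta/m^{O(1)}$ about $\one_C\one_C^\top$. The ellipsoid method \cite{GLS} finds a point in it in time polynomial in the input size and $\log(1/\zeta)$. Multiplying the proof of Lemma \ref{diff} by $z_v$ expresses each inequality of \eqref{cone} as a non-negative combination of the scalar constraints, with bounded total weight. Hence $Z+\zeta I$ is positive semidefinite and satisfies \eqref{cone} up to $O(\zeta)$. The last display in the proof of Theorem \ref{sdpthm} then holds up to $O(\zeta)(\|a\|_1+\|w\|_1)=O(\zeta m/\delta)$. It follows that $\|u-\one_C\|_\infty=O(\zeta m/\delta^2)$. If $\zeta$ is a small multiple of $\delta^2/m$, rounding $u$ gives $\one_C$.
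\end{proof}

\section{The Optimal Number of Seeds}\label{secseeds}
\subsection{Below One Third}
Theorem \ref{sdpthm} compares second moments, and so it needs $(1-2\epsilon)^2>\epsilon$. To use only $1-2\epsilon>\epsilon$, we sample seeds in rounds and measure the remaining ambiguity by a fractional packing. The plan of taking a sparse sample and then repairing what it misses is familiar from geometric sampling \cite{CF}.

We use the following contraction principle \cite[Lemma 5]{MZ}. Let $r_1,\dots,r_k$ be independent uniform signs, and let $F,G_i,H_i$ be real functions with $|G_i(f)-G_i(f')|\le|H_i(f)-H_i(f')|$ for all $i,f,f'$. Then
\begin{equation}\label{contraction}
\E\sup_f\Big(F(f)+\sum_ir_iG_i(f)\Big)\le\E\sup_f\Big(F(f)+\sum_ir_iH_i(f)\Big).
\end{equation}

\begin{lemma}\label{pierce}
Let $\Delta\in(0,1]$, and let $s_v\in\{\pm1\}$ and $\alpha_v\ge0$ for $v\in\Omega$. Let $\mathcal F$ be a family of nonzero vectors in $\{0,\pm1\}^\Omega$ such that every $x\in\mathcal F$ satisfies
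\[s_v(Px)_v\ge\alpha_v+\Delta\ \text{ if }x_v\ne0,\qquad s_v(Px)_v\le\alpha_v\ \text{ if }x_v=0.\]
Then some set of at most $10^5\Delta^{-4}m/d$ vertices meets the support of every $x\in\mathcal F$.
\end{lemma}
\begin{proof}
Define
\[\tau(\mathcal F)=\max\Big\{\|\ell\|_1:\ \ell=\sum_{x\in\mathcal F}\lambda_x|x|\le\one,\ \lambda_x\ge0\Big\},\]
and write $\tau=\tau(\mathcal F)\le m$. Assume $\mathcal F\ne\emptyset$. If $x\in\mathcal F$ and $x_v\ne0$, then $\Delta\le|(Px)_v|\le\|x\|_1/d$, so $\tau\ge\Delta d$. Put
\[\eta=\frac{\Delta^2}{72},\qquad k=\Big\lceil\frac{8\tau}{\eta^2d}\Big\rceil\le\frac{5\cdot10^4\,\tau}{\Delta^4d}.\]
We will find $t_1,\dots,t_k$ such that the family $\mathcal F'$ of members vanishing at every $t_i$ has $\tau':=\tau(\mathcal F')\le\tau/2$. Repeating this empties the family, since every nonempty subfamily has value at least $\Delta d$. Summing a geometric series then proves the lemma.

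\emph{Step 1: choosing the vertices.} By linear programming duality there is a probability vector $\mu$ with
\begin{equation}\label{dual}
\langle\mu,|x|\rangle\ge\|x\|_1/\tau\qquad(x\in\mathcal F).
\end{equation}
For $f\in\R^\Omega$, let $\psi_v(f)$ be the point of $[0,1]$ nearest to $\frac3\Delta\big(s_v(Pf)_v-\alpha_v\big)-1$. It equals $0$ if $s_v(Pf)_v\le\alpha_v+\Delta/3$, and it equals $1$ if $s_v(Pf)_v\ge\alpha_v+2\Delta/3$. Draw $t_1,\dots,t_k$ independently from $\mu$ and set
\[R=\sup_{f\in\R^\Omega}\Big(\sum_v\mu_v\psi_v(f)-\frac1k\sum_i\psi_{t_i}(f)-\frac{\|f\|^2}{8\tau}\Big).\]
Symmetrize with an independent copy of the sample, dividing the quadratic term equally between the two copies. Then apply \eqref{contraction} and \eqref{Pfacts}. This gives
\begin{align*}
\E R&\le\E\sup_f\Big(\frac2k\sum_ir_i\psi_{t_i}(f)-\frac{\|f\|^2}{8\tau}\Big)
\le\E\sup_f\Big(\frac6{k\Delta}\Big\langle\sum_ir_ip_{t_i},f\Big\rangle-\frac{\|f\|^2}{8\tau}\Big)\\
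&=\frac{72\tau}{k^2\Delta^2}\,\E\Big\|\sum_ir_ip_{t_i}\Big\|^2\le\frac{\tau}{\eta kd}\le\frac\eta8.
\end{align*}
Fix a sample with $R\le\eta/8$.

\emph{Step 2: a random test vector.} Let $\ell=\sum_{x\in\mathcal F'}\lambda_x|x|$ attain $\tau'$, and note that $\lambda_x\le1$. Let $\xi_x$ be independent Bernoulli variables with means $\eta\lambda_x$, and put $f=\sum_{x\in\mathcal F'}\xi_xx$. From now on expectations refer to the $\xi_x$. Since $\E f_v^2\le\eta\ell_v+\eta^2\ell_v^2\le2\eta\ell_v$, we have
\begin{equation}\label{e1}
\E\|f\|^2\le2\eta\tau'.
\end{equation}
Fix a vertex $v$ and write $g_x=s_v(Px)_v$. Then $\sum_x\lambda_x|g_x|\le(P\ell)_v\le1$.

For each $x$ with $x_v\ne0$, consider the event that $\xi_x=1$ and $\sum_{y\ne x}\xi_y|g_y|\le\Delta/3$. By independence and Markov's inequality, it has probability at least $\eta\lambda_x(1-3\eta/\Delta)\ge\frac{23}{24}\eta\lambda_x$. Since $g_x\ge\alpha_v+\Delta$ for these $x$, the events are disjoint and each implies $\psi_v(f)=1$. So $\E\psi_v(f)\ge\frac{23}{24}\eta\ell_v$, and \eqref{dual} gives
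\begin{equation}\label{e2}
\E\sum_v\mu_v\psi_v(f)\ge\frac{23}{24}\,\eta\,\frac{\tau'}\tau.
\end{equation}

Now let $v$ be one of the $t_i$. Then $g_x^+\le\alpha_v$ for all $x\in\mathcal F'$. If $\psi_v(f)>0$, then $S=\sum_x\xi_xg_x^+$ exceeds $\alpha_v+\Delta/3$. Summing over ordered pairs, we obtain
\[\sum_{x\ne y}\xi_x\xi_y\,g_x^+g_y^+\ge S(S-\alpha_v)\ge\Delta^2/9.\]
The left side has expectation at most $\eta^2$. Hence
\begin{equation}\label{e3}
\E\psi_{t_i}(f)\le9\eta^2/\Delta^2=\eta/8.
\end{equation}

\emph{Step 3: comparison.} Insert $f$ into the definition of $R$ and take expectations. By \eqref{e1}, \eqref{e2} and \eqref{e3},
\[\frac{23}{24}\,\eta\,\frac{\tau'}\tau-\frac\eta8-\frac\eta4\,\frac{\tau'}\tau\le\frac\eta8.\]
Therefore $\tau'\le\frac6{17}\tau\le\tau/2$.
\end{proof}

\begin{theorem}\label{below}
If $\epsilon<1/3$, then $\mathcal C_\epsilon$ is determined by a set of at most $10^5(1-3\epsilon)^{-4}m/d$ vertices.
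\end{theorem}
\begin{proof}
Let $\mathcal F$ consist of the nonzero vectors $\one_{C\setminus C'}$ with $C,C'\in\mathcal C_\epsilon$. By Lemma \ref{diff}, Lemma \ref{pierce} applies with $s_v=1$, $\alpha_v=\epsilon$ and $\Delta=1-3\epsilon$.
\end{proof}

\subsection{From One Third to One Half}
Beyond one third we first count the clusters. We combine the majority vote with the entropy chain rule in a random order, a device taken from Radhakrishnan \cite{Rad}.

\begin{lemma}\label{count}
If $\theta:=1-2\epsilon>0$, then $\log_2|\mathcal C_\epsilon|\le16\,\theta^{-2}m/d$.
\end{lemma}
\begin{proof}
Let $C$ be uniform in $\mathcal C_\epsilon$, and let $\sigma\in\{\pm1\}^V$ equal $1$ exactly on $C$. Reveal the entries of $\sigma$ at independent uniform times in $[0,1]$. If $v$ is revealed at time $\gamma$, the set $U$ of earlier vertices contains each $u\ne v$ independently with probability $\gamma$. Let $H_v(\gamma)$ be the entropy of $\sigma_v$, in bits, given this $U$ and $\sigma|_U$. The entries outside $\Omega$ are constant, so the chain rule gives
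\[\log_2|\mathcal C_\epsilon|=\sum_{v\in\Omega}\int_0^1H_v(\gamma)\,d\gamma.\]
Predict $\sigma_v$ by the sign of $\sum_{u\in U}A_{vu}\sigma_u$. For fixed $\sigma$, the numbers $b_u=d\,A_{vu}\sigma_u\sigma_v/d_v$ satisfy $|b_u|\le1$, $\sum_ub_u\ge\theta d$ and $\sum_ub_u^2\le d$. An error requires $\sum_{u\in U}b_u\le0$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, the error probability is at most
\[\E\exp\Big(-\frac\theta2\sum_{u\in U}b_u\Big)\le\exp\Big(\gamma\sum_u\big(e^{-\theta b_u/2}-1\big)\Big)\le e^{-\gamma d\theta^2/4}.\]
The binary entropy of $p$ is at most $2\sqrt p$, so Fano's inequality gives $H_v(\gamma)\le2e^{-\gamma d\theta^2/8}$. Integrating proves the lemma.
\end{proof}

\begin{theorem}\label{above}
If $\epsilon<1/2$, then $\mathcal C_\epsilon$ is determined by a set of at most $24(1-2\epsilon)^{-3}(m/d)^2$ vertices.
\end{theorem}
\begin{proof}
By Lemma \ref{diff}(i) and \eqref{Pfacts}, distinct members of $\mathcal C_\epsilon$ differ in at least $\theta d$ vertices. Draw $k=\lceil23\,\theta^{-3}(m/d)^2\rceil$ independent uniform vertices of $\Omega$. By Lemma \ref{count}, the probability that some pair of clusters agrees at all of them is at most $2^{32\theta^{-2}m/d}e^{-k\theta d/m}<1$.
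\end{proof}

\subsection{Lower Bounds and the Threshold}
At $\epsilon=1/3$, half of a dense block can change sides while its other half is held in place by outside neighbors. In the construction below, the rest of the cluster decides which half is held, and it can always hold the half that contains the seeds.

\begin{theorem}\label{threshold}
For each fixed $\epsilon\in[0,1/2)$, the estimate \eqref{main} holds uniformly over all integers $1\le d<n$.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorems \ref{below} and \ref{above} and the choice $\Gamma=V$.

For the first lower bound, take $\lfloor n/(d+1)\rfloor$ disjoint cliques, each of size at least $d+1$, with $n$ vertices in total. Each clique is a $0$-cluster that must be distinguished from the empty set. So for every $\epsilon\ge0$,
\[N_\epsilon(n,d)\ge\lfloor n/(d+1)\rfloor\ge n/(4d).\]

For the second lower bound it suffices to take $\epsilon=1/3$. Let $r$ be the power of two with $d\le r<2d$. If $n<26r$, then $n/d$ is bounded and the first lower bound is enough. Otherwise let $k\ge2$ be the largest power of two with $k\le\min\{2r,n/(13r)\}$. Then $k$ divides $2r$. Build a graph as follows.
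\begin{itemize}
\item Take cliques $K_1,\dots,K_k$ of size $8r+1$, and mark $r$ vertices in each.
\item Take complete bipartite graphs $H_1,\dots,H_k$ with $2r$ vertices on each side. Split each $H_j$ into cells $H_{j1},\dots,H_{jk}$, each with $2r/k$ vertices from either side.
\item For all $i$ and $j$, join every vertex of $H_{ji}$ to every marked vertex of $K_i$.
\end{itemize}
This graph has at most $13kr$ vertices. A vertex of $H_{ji}$ has $2r$ neighbors in $H_j$ and $r$ in $K_i$. A marked vertex has $8r$ neighbors in its clique and $4r$ outside it. So, as long as no clique is split, every clique vertex satisfies the condition for a $1/3$-cluster.

Suppose that $\Gamma$ meets at most $k/2$ cells of some $H_j$. Choose a set $I$ of exactly $k/2$ indices $i$ with $\Gamma\cap H_{ji}=\emptyset$, and put
\[C=\bigcup_{i\in I}K_i,\qquad C'=C\cup\bigcup_{i\in I}H_{ji}.\]
For $C$, no bipartite graph is split, so each of their vertices has at most $r$ of its $3r$ edges crossing. The same holds for $C'$ outside $H_j$. A vertex of $H_j$ is on the same side of $C'$ as its clique neighbors, and exactly $r$ of its $2r$ neighbors in $H_j$ are on the other side. Thus $C$ and $C'$ are distinct $1/3$-clusters that agree on $\Gamma$. A determining set must therefore contain more than $k^2/2$ vertices of this graph.

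Take $\lfloor n/(13kr)\rfloor\ge n/(26kr)$ disjoint copies, and enlarge one clique by unmarked vertices until there are $n$ vertices. The argument applies to each copy. Since $k>\min\{r,n/(26r)\}$ and $r<2d$,
\[N_{1/3}(n,d)\ge\frac{nk}{52r}\ge\min\Big\{\frac n{52},\ \frac{n^2}{5408\,d^2}\Big\}.\qedhere\]
\end{proof}

\begin{remark}
The jump at $1/3$ comes from asking one seed set to serve all clusters. For every $\epsilon<1/2$, any single $C\in\mathcal C_\epsilon$ is distinguished from all the others by at most $10^5(1-2\epsilon)^{-4}m/d$ vertices. Indeed, Lemma \ref{pierce} applies to the vectors $\one_{C'}-\one_C$ with $C'\in\mathcal C_\epsilon\setminus\{C\}$. One takes $s_v=-1$ on $C$, $s_v=1$ elsewhere, $\alpha_v=\epsilon-|(L\one_C)_v|$ and $\Delta=1-2\epsilon$.
\end{remark}

\begin{remark}
At $\epsilon=1/2$ there is no bound in terms of $n/d$. In the complete bipartite graph $K_{2r,2r}$, every set containing half of each side is a $1/2$-cluster. Two unlabeled vertices on the same side can be exchanged, so at least $n-2$ seeds are needed although $n/d=2$.
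\end{remark}

\begin{remark}
For $1/4\le\epsilon<1/3$, Theorem \ref{below} is only an existence statement, and we do not know whether $O(n/d)$ seeds can be selected and used in polynomial time. The constants in our seed bounds are large and have not been optimized, and the algorithms have not been tested numerically.
\end{remark}

\end{document}
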